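\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\def\E{{\bf E}}
\def\R{{\bf R}}
\def\Ex{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\en{{\mathcal E}}
\def\pin{{\mathsf P}}
\def\dist{{\bf dist}}
\def\d{{\rm d}}
\def\Tr{{\rm Tr}\,}
\def\tn#1{|\!|\!|#1|\!|\!|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Homotopy and the minimax risk]{Homotopy and the exact minimax risk in the estimation of maps between riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Theta$ and $\Lambda$ be closed riemannian manifolds, and let a map $\gamma:\Theta\to\Lambda$ be observed at $n$ random design points through a regular family of distributions. Suppose that $\gamma$ lies in a given homotopy class and has energy at most $Q$. We find the exact asymptotics of the minimax risk for the integrated squared riemannian distance, in all dimensions and for energies of every order $\beta>0$. For homogeneous noise the answer is Pinsker's formula, with $Q$ replaced by its excess over the least energy of the homotopy class. This holds even if the class contains no harmonic map, and even if the class cannot be recovered from the data. For general noise the constant is the value of a variational problem for harmonic maps with potential. One estimator attains the constant simultaneously for all $\beta$, all $Q$ and all homotopy classes.
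\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In a regression problem whose inputs and outputs lie on manifolds, the unknown is a map between manifolds. One would like to know how accurately such a map can be estimated, and how the answer depends on the geometry. Butler and Levit \cite{BL1} studied the estimation of the value of a known map at an unknown state, and found that the minimax theory is governed by the energy density and tension field of the map. In \cite{BL2} they turned to an unknown map. They assumed that it belongs to a compact finite-dimensional submanifold of $C^\infty(\Theta,\Lambda)$, and obtained first-order conditions for least-squares and bayesian regressors.

This paper solves the asymptotic minimax problem for their regression model and their intrinsic loss when the family of maps is infinite-dimensional. The family is specified by a homotopy class and a bound on the energy.

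For real-valued functions, the exact minimax risk over a Sobolev ball is due to Pinsker \cite{P}. His theorem has been extended to unknown smoothness \cite{EP}, to regression with various kinds of noise \cite{N,E1,GP}, to functions on manifolds \cite{E2} and to sections of vector bundles \cite{KKL}. In each case the unknown lies in a linear space. For a curved target there are consistency theorems and rates of convergence \cite{SHS,LSZD,Sch}, but we know of no exact constant. It turns out that the constant depends on the topology of the map.

The setting is as follows. Let $\Theta$ and $\Lambda$ be closed connected riemannian manifolds of positive dimension, let $m=\dim\Theta$, and let $\Lambda$ be isometrically embedded in a euclidean space $\E$. Smooth means $C^\infty$. One observes $n$ independent pairs
\[
(\theta_l,y_l),\qquad \theta_l\sim q(\theta)\,\d\theta,\qquad y_l\mid\theta_l\ \sim\ f(y|\gamma(\theta_l))\,\d y .
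\]
Here $\d\theta$ is the riemannian volume and $q$ is a known smooth positive density. The $f(\cdot|p)$, $p\in\Lambda$, are known, jointly measurable, positive densities on a $\sigma$-finite measure space. We assume throughout that this family is \emph{regular}: the map $p\mapsto\sqrt{f(\cdot|p)}$ is a smooth injective immersion of $\Lambda$ into $L^2(\d y)$. Examples are gaussian noise in $\E$, and the von Mises--Fisher family on a sphere. The Fisher information $I(p)$ is a positive-definite operator on $T_p\Lambda$, and we write
\begin{equation}\label{eq:V}
V(\gamma)=\int_\Theta\frac{\Tr I(\gamma(\theta))^{-1}}{q(\theta)}\,\d\theta
\end{equation}
for the integrated Cram\'er--Rao bound.

An estimator $\hat\gamma$ is a $\Lambda$-valued measurable function of $\theta$ and the data. Its risk, and the minimax risk of a set $\Gamma$ of maps, are
\[
R_n(\hat\gamma,\gamma)=\Ex\int_\Theta\dist(\hat\gamma(\theta),\gamma(\theta))^2\,\d\theta,
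\qquad
r_n(\Gamma)=\inf_{\hat\gamma}\,\sup_{\gamma\in\Gamma}R_n(\hat\gamma,\gamma).
\]

Let $D$ be the square root of the non-negative laplacian of $\Theta$, acting componentwise on maps into $\E$. Let $\|\cdot\|$ be the norm of $L^2(\d\theta)$. For real $\beta>0$ put $\|u\|_{H^\beta}=\|(1+D)^\beta u\|$ and $\en_\beta(u)=\|D^\beta u\|^2$. Thus $\en_1(\gamma)=\int|\d\gamma|^2$ is the Dirichlet energy, which does not depend on the embedding.

\begin{definition}\label{de:energy}
A functional $\en:C^\infty(\Theta,\Lambda)\to[0,\infty)$ is an \emph{energy of order $\beta$} if
\[
(\en-\en_\beta)(\gamma_n)-(\en-\en_\beta)(\tilde\gamma_n)\to0
\]
whenever $\gamma_n,\tilde\gamma_n$ are bounded in $H^\beta$ and $\|\gamma_n-\tilde\gamma_n\|_\infty\to0$.
\end{definition}

The main example is $\en_\beta$ itself. An intrinsic second-order example is given in section \ref{ssec:hessian}.

\subsection{Results: the minimax risk}

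Let $v_m$ be the volume of the unit ball of $\R^m$, and put
\[
a=\frac{m}{2\beta+m},\qquad c_0=\frac{\beta\,v_m}{(\beta+m)(2\pi)^m},\qquad \pin=a^{-a}c_0^{\,1-a}.
\]

\begin{theorem}\label{thm:main}
There is a sequence of estimators $\hat\gamma_n$, depending only on $\Theta$, $\Lambda\subset\E$, $q$ and $f$, with the following property. Let $\beta>0$, let $\en$ be an energy of order $\beta$, and let $\alpha\subset C^\infty(\Theta,\Lambda)$ be a homotopy class or a union of homotopy classes. Suppose that
\[
\Gamma=\{\gamma\in\alpha\ :\ \en(\gamma)\le Q\}
\]
is non-empty and bounded in $H^\beta$. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}n^{1-a}\,r_n(\Gamma)
=\lim_{n\to\infty}n^{1-a}\sup_{\gamma\in\Gamma}R_n(\hat\gamma_n,\gamma)
=\pin\,\sup_{\gamma\in\Gamma}\,\bigl(Q-\en(\gamma)\bigr)^{a}\,V(\gamma)^{1-a}.
\end{equation}
\end{theorem}

The boundedness of $\Gamma$ is automatic when $\en=\en_\beta$. There is no hypothesis on curvature, and none relating $\beta$ to $m$. In particular the theorem covers the Dirichlet energy for $m\ge2$, where the maps of $\Gamma$ need not have a common modulus of continuity.

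\subsection{Results: the role of topology}

Let $\en(\alpha)=\inf_{\gamma\in\alpha}\en(\gamma)$. The function $\Tr I^{-1}$ is constant for isotropic gaussian noise in $\E$, and for any equivariant family on a group orbit. In this case $V$ is a constant and the supremum in \eqref{eq:main} is explicit.

\begin{corollary}\label{cor:main}
In Theorem \ref{thm:main}, suppose that $\Tr I^{-1}$ is constant and $Q>\en(\alpha)$. Then
\[
r_n(\Gamma)\ \sim\ \pin\,\bigl(Q-\en(\alpha)\bigr)^{\frac m{2\beta+m}}\Bigl(\frac Vn\Bigr)^{\frac{2\beta}{2\beta+m}} .
\]
\end{corollary}

So the energy that the topology forces on a map costs the statistician nothing. For maps of degree $k$ from an oriented surface to the unit sphere $S^2$, with $\int|\d\gamma|^2\le Q$, one gets
\begin{equation}\label{eq:s2}
r_n(\Gamma)\ \sim\ \sqrt{\frac{(Q-8\pi|k|)\,V}{6\pi n}} .
\end{equation}
This cannot be proved by linearising about a harmonic map. There may be none in the class, and a map in $\Gamma$ may spend the energy $8\pi|k|$ on bubbles of any size, in any position. Bubbles can be too small to be seen, so that the degree cannot be estimated. They can also have the size of the bandwidth, and then they bias a linear filter at the leading order (Remark \ref{re:bubble}).

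Section \ref{sec:energy} contains the main new step, Proposition \ref{pr:remove}. Once the bias of a filter is truncated, it is controlled by the amount of energy that a \emph{uniformly small} deformation can remove from $\gamma$. Such a deformation preserves the homotopy class. Section \ref{sec:bayes} proves the lower bound by a bayesian argument. Section \ref{sec:reg} constructs an estimator that incurs only the truncated bias, and section \ref{sec:ex} computes examples.

\section{Filters and removable energy}\label{sec:energy}

From now on
\[
h=h_n=\lceil n^a\rceil^{-1/m},\qquad\text{so that}\qquad nh^{2\beta+m}\to1,\quad h^{2\beta}\sim n^{a-1}.
\]
The positive constants $c,C$ do not depend on $n$.

\subsection{Filters}

Let $e_j$ be an orthonormal basis of real eigenfunctions, $De_j=\omega_je_j$. A \emph{filter} is a smooth compactly supported function $w:[0,\infty)\to[0,1]$ that equals $1$ near $0$. Fix a filter $\chi$ that equals $1$ on $[0,1]$. For a function $\sigma$ of $r\geq0$ write $[\sigma]=(2\pi)^{-m}\int_{\R^m}\sigma(|x|)\,\d x$. We use four standard facts.

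\begin{enumerate}
\item[(F1)] If $w\in C_c^\infty[0,\infty)$ is constant near $0$, then for $0<\eta\le1$ and all $j,k$ the kernel of $w(\eta D)$ satisfies
\[
|\nabla_x^jK(x,\theta)|\le C_{j,k}\,\eta^{-m-j}\bigl(1+\dist(x,\theta)/\eta\bigr)^{-k}
\]
\cite[\S4]{GM}. In particular $\|\nabla^jw(\eta D)u\|_\infty\le C_j\eta^{-j}\|u\|_\infty$.
\item[(F2)] If $\sigma\in C_c[0,\infty)$, then $h^m\sum_j\sigma(h\omega_j)e_j(\theta)^2\to[\sigma]$ uniformly in $\theta$. This is the local Weyl law \cite{H}.
\item[(F3)] The commutator of $D^\beta$ with a smooth function is a pseudodifferential operator of order $\beta-1$ \cite{See}.
\item[(F4)] One has $\|uv\|_{H^\beta}\le C(\|u\|_\infty\|v\|_{H^\beta}+\|v\|_\infty\|u\|_{H^\beta})$. If $F$ is a smooth map of euclidean spaces, then $u\mapsto F\circ u$ sends bounded subsets of $H^\beta\cap L^\infty$ to bounded subsets \cite[Chapter 13]{T}.
\end{enumerate}

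Pinsker's weights are $w_t(r)=(1-tr^\beta)_+$ for $t>0$. Put $\sigma_t=w_t/(1-w_t)$.

\begin{lemma}[\cite{P}]\label{le:pinsker}
For $G,V>0$ there is a $t$ with $V[r^{2\beta}\sigma_t]=G$. For this $t$,
\[
t^2G+V[w_t^2]=V[w_t]=\pin\,G^aV^{1-a}.
\]
\end{lemma}

\begin{proof}
In polar coordinates, $[w_t]=c_0t^{-m/\beta}$ and $[w_t^2]=(1-a)[w_t]$. Since $t^2r^{2\beta}\sigma_t=w_t-w_t^2$, the condition on $t$ is $t^2G=aV[w_t]$. Its solution is given by $t^{-m/\beta}=(G/(ac_0V))^a$.
\end{proof}

\subsection{The projection map onto $\Lambda$}

Let $\Pi:\E\to\Lambda$ be a measurable nearest-point map. It is smooth within a distance $3r_0$ of $\Lambda$, for some $r_0>0$. Its derivative at $p\in\Lambda$ is the orthogonal projection $P_p$ onto $T_p\Lambda$. Two maps into $\Lambda$ at uniform distance at most $2r_0$ are homotopic. For all $p,p'\in\Lambda$ and $u,u'\in\E$,
\begin{align}
|p-p'|\le\dist(p,p')&\le|p-p'|+C|p-p'|^2,\label{eq:chord}\\
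|\Pi(p+u+u')-p|&\le|P_pu|+C|u|^2+C|u'|.\label{eq:proj}
\end{align}
These follow from Taylor's formula for small displacements, and from the compactness of $\Lambda$ for large ones.

\begin{lemma}\label{le:taylor}
Let $\gamma:\Theta\to\Lambda$ and $v:\Theta\to\E$ range over bounded subsets of $H^\beta$, with $\|v\|_\infty\le r_0$. Then $\|\Pi(\gamma+v)-\gamma-P_\gamma v\|_{H^\beta}\le C\|v\|_\infty$.
\end{lemma}

\begin{proof}
The difference is $F(\gamma,v)(v,v)$, where $F$ is a smooth function on $\E\times\E$ whose values are bilinear maps. Apply (F4).
\end{proof}

\subsection{Removable energy}

Let $T_Mu=u\min(1,M/|u|)$ be the projection of $\E$ onto the ball of radius $M$. It is odd and $1$-Lipschitz.

\begin{proposition}\label{pr:remove}
Let $\nu\in C_c^\infty(0,\infty)$ satisfy $|\nu(r)|\le tr^\beta$, and let $M_n>0$ be bounded. Let $\gamma_n:\Theta\to\Lambda$ be smooth and bounded in $H^\beta$, and put
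\[
b_n=h^{-\beta}\nu(hD)\gamma_n,\qquad \phi_n=P_{\gamma_n}T_{M_n}b_n .
\]
Then there are smooth maps $\tilde\gamma_n:\Theta\to\Lambda$, bounded in $H^\beta$, such that $\|\tilde\gamma_n-\gamma_n\|_\infty\to0$ and
\[
\|\phi_n\|^2\le t^2\bigl(\en_\beta(\gamma_n)-\en_\beta(\tilde\gamma_n)\bigr)+o(1).
\]
\end{proposition}

\begin{proof}
We drop the index $n$. At each point, $\phi$ is $P_\gamma b$ multiplied by a number in $[0,1]$. Hence $\langle b,\phi\rangle\ge\|\phi\|^2$. Let $\kappa(r)=r^{-2\beta}\nu(r)$ and define the smooth map
\[
z=t^{-2}h^\beta\kappa(hD)\phi .
\]
By the spectral theorem, $\langle D^\beta\gamma,D^\beta z\rangle=t^{-2}\langle b,\phi\rangle$ and $\|D^\beta z\|^2\le t^{-2}\|\phi\|^2$. Therefore
\begin{equation}\label{eq:drop}
\en_\beta(\gamma)-\en_\beta(\gamma-z)\ge t^{-2}\bigl(2\langle b,\phi\rangle-\|\phi\|^2\bigr)\ge t^{-2}\|\phi\|^2 .
\end{equation}
Because $|\phi|\le M$, (F1) gives
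\begin{equation}\label{eq:z}
\|\nabla^jz\|_\infty\le C_jh^{\beta-j}\qquad(j\ge0).
\end{equation}
For large $n$ we may thus put $\tilde\gamma=\Pi(\gamma-z)$, and then $\|\tilde\gamma-\gamma\|_\infty=O(h^\beta)$. Let $B=1-P_\gamma$ be the normal projection. By Lemma \ref{le:taylor}, $\tilde\gamma=(\gamma-z)+Bz+O(h^\beta)$ in $H^\beta$. In view of \eqref{eq:drop}, it remains to show that
\begin{equation}\label{eq:normal}
\|Bz\|_{H^\beta}\to0 .
\end{equation}

Put $\|u\|_{s,h}=\|(1+hD)^su\|$, so that $\|u\|_{H^\beta}\le\|h^{-\beta}u\|_{\beta,h}$. For an integer $s\ge0$, the norm $\|u\|_{s,h}$ is equivalent to $\sum_{j\le s}h^j\|\nabla^ju\|$, uniformly in $h$. By \eqref{eq:z} and the Leibniz rule, multiplication by $h^{-\beta}z$ is uniformly bounded in this norm. By interpolation the same holds for each real $s\ge0$.

The function $B$ is bounded in $H^\beta\cap L^\infty$, by (F4). Write $B=B_1+B_2$, where $B_1=\chi(h^{1/2}D)B$. Then
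\[
\|\nabla^jB_1\|_\infty\le C_jh^{-j/2},\qquad\|B_2\|\le Ch^{\beta/2},\qquad\|D^\beta B_2\|\le C .
\]
It follows that
\[
\|B_2z\|_{H^\beta}\le C\|B_2\|_{\beta,h}\le C\bigl(\|B_2\|+h^\beta\|D^\beta B_2\|\bigr)\to0 .
\]
Next, $u=h^{-\beta}B_1z$ is bounded in each of the norms $\|\cdot\|_{s,h}$. Since $B\phi=0$, we have $B_1\phi=-B_2\phi$, and so
\[
t^2u=\bigl(B_1\kappa(hD)-\kappa(hD)B_1\bigr)\phi-\kappa(hD)(B_2\phi).
\]
The commutator has the kernel $(B_1(x)-B_1(\theta))K(x,\theta)$, where $K$ is the kernel of $\kappa(hD)$. By (F1), the first term is uniformly $O(h\|\nabla B_1\|_\infty)=O(h^{1/2})$. The second term has norm at most $CM\|B_2\|$. Thus $\|u\|\to0$, and
\[
\|B_1z\|_{H^\beta}^2\le\|u\|_{\beta,h}^2\le\|u\|\,\|u\|_{2\beta,h}\to0 .
\]
This proves \eqref{eq:normal}.
\end{proof}

\begin{remark}\label{re:bubble}
The proposition is false without the truncation. Let $\Theta=\Lambda=S^2$ and $\beta=1$, and let $\gamma$ be the dilation by $1/(\delta h)$ in a stereographic coordinate centred at $\theta_0$. It has degree one and the least possible energy $8\pi$, so no energy can be removed. If $p=-\theta_0$, then $|\gamma(\theta)-p|\le C\delta h/\dist(\theta,\theta_0)$. By (F1), $|w(hD)\gamma-p|\le C_w\delta$ everywhere, for any filter $w$. But $\gamma$ maps a disc of radius about $\delta h$ into the hemisphere opposite to $p$. For a small fixed $\delta$, the squared bias of the filter is therefore at least $ch^2$, even after projection onto $S^2$. This is the order of the minimax risk.

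If instead $n$ is fixed and $\delta\to0$, the law of the sample tends in total variation to its law under the constant map $p$. So no test distinguishes degree one from degree zero uniformly.
\end{remark}

\begin{remark}
The concentration of energy in bubbles goes back to Sacks and Uhlenbeck \cite{SU}. The use of truncation to separate concentration from oscillation is familiar in the calculus of variations; see \cite{FMP}. In statistics, linear filters are known to be inefficient over classes of spatially inhomogeneous functions \cite{DJ}. Here the energy is quadratic, and the inefficiency comes from the topological constraint.
\end{remark}

\section{A bayesian lower bound}\label{sec:bayes}

The prior is a nearly gaussian random vector field along a fixed map, projected onto $\Lambda$. Its risk is bounded below by the van Trees inequality \cite{GL}, as was done for ellipsoids by Belitser and Levit \cite{BeL}.

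\begin{proposition}\label{pr:lower}
In the setting of Theorem \ref{thm:main}, every $\gamma_0\in\Gamma$ satisfies
\[
\liminf_{n\to\infty}\,h^{-2\beta}r_n(\Gamma)\ge\pin\,(Q-\en(\gamma_0))^aV(\gamma_0)^{1-a}.
\]
\end{proposition}

\begin{proof}
Put $G=Q-\en(\gamma_0)$ and $V=V(\gamma_0)$. We may assume that $G>0$. Take $t$ from Lemma \ref{le:pinsker}, and let $\sigma\in C_c(0,\infty)$ satisfy $0\le\sigma\le\sigma_t$. Then there is a $G'$ with $V[r^{2\beta}\sigma]<G'<G$. Fix $0<\varepsilon<1$.

\emph{The prior.} Let $A=(q\,I(\gamma_0))^{-1/2}P_{\gamma_0}$. This is a smooth field of endomorphisms of $\E$, and
\begin{equation}\label{eq:A}
q\,A^*I(\gamma_0)A=P_{\gamma_0}\le1,\qquad\int_\Theta\Tr(A^*A)\,\d\theta=V .
\end{equation}
Let $u_i$ run through the products of a vector from an orthonormal basis of $\E$ with an eigenfunction $e_j$ such that $\sigma(h\omega_j)>0$. Put $\sigma_i=\sigma(h\omega_j)$. The $u_i$ are orthonormal, there are $O(h^{-m})$ of them, and their frequencies $\omega_j$ are comparable to $1/h$.

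Let the $\xi_i$ be independent, with a smooth, even, compactly supported density of variance $1$ and Fisher information at most $1+\varepsilon$. One obtains such a density by cutting off the square root of the gaussian density and rescaling. Fix a smooth $\vartheta:\E\to\E$ that is the identity near $0$, has bounded derivative, and satisfies $|\vartheta|\le r_0$. Define
\[
v_\xi=n^{-1/2}\sum_i\sqrt{\sigma_i}\,\xi_i\,Au_i,\qquad\gamma_\xi=\Pi\bigl(\gamma_0+\vartheta(v_\xi)\bigr).
\]
Each $\gamma_\xi$ is smooth and homotopic to $\gamma_0$.

\emph{The prior concentrates on $\Gamma$.} Let $\Omega$ be the event that $\|v_\xi\|_\infty\le h^\beta\log n$ and $\en_\beta(v_\xi)\le G'$. We claim that $\Pr(\Omega^c)=O(n^{-2})$.

By (F2), $n^{-1}\sum_i\sigma_i|Au_i|^2\le Ch^{2\beta}$ everywhere. Hoeffding's inequality gives $\Pr(|v_\xi(\theta)|>\frac12h^\beta\log n)\le Ce^{-c\log^2n}$ for each $\theta$. By Sobolev's inequality the Lipschitz constant of $v_\xi$ is at most a fixed power of $n$. A union bound over a net of polynomial size now controls $\|v_\xi\|_\infty$.

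Next, $\en_\beta(v_\xi)=\langle H\xi,\xi\rangle$, where the matrix $H\geq0$ has operator norm at most $Cn^{-1}h^{-2\beta}\le Ch^m$. By (F3), $\|D^\beta(Au_i)\|=\omega_j^\beta(\|Au_i\|+O(h))$. So (F2) and \eqref{eq:A} give $\Tr H\to V[r^{2\beta}\sigma]<G'$, and hence $\Tr H^2\le Ch^m$. The Hanson--Wright inequality \cite{RV} states that
\[
\Pr\bigl(\langle H\xi,\xi\rangle>\Tr H+x\bigr)\le2\exp\bigl(-c\min(x^2/\Tr H^2,\ x/\|H\|_{\rm op})\bigr).
\]
Thus $\Pr(\en_\beta(v_\xi)>G')\le2\exp(-ch^{-m})$ for large $n$, and the claim follows.

The field $v_\xi$ is tangent along $\gamma_0$. By Lemma \ref{le:taylor}, $\|\gamma_\xi-\gamma_0-v_\xi\|_{H^\beta}\to0$ uniformly on $\Omega$. Also $\langle D^{2\beta}\gamma_0,v_\xi\rangle\to0$ uniformly on $\Omega$. By Definition \ref{de:energy}, $\en(\gamma_\xi)\le\en(\gamma_0)+G'+o(1)$ there. So $\gamma_\xi\in\Gamma$ on $\Omega$ when $n$ is large. As the loss is bounded, \eqref{eq:chord} gives
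\begin{equation}\label{eq:reduce}
r_n(\Gamma)\ge\inf_{\hat\gamma}\Ex\|\hat\gamma-\gamma_\xi\|^2-O(n^{-2}),
\end{equation}
where the expectation is over both $\xi$ and the data.

\emph{The bayesian risk.} Let $L_i$ be the derivative in $\xi_i$ of the logarithm of the joint density of $\xi$ and the data. Integration by parts gives $\Ex[(\hat\gamma-\gamma_\xi)L_i]=\Ex\,\partial_i\gamma_\xi$. For non-random $g_i\in L^2(\Theta,\E)$, expand $\Ex\|\hat\gamma-\gamma_\xi-\sum L_ig_i\|^2\ge0$ to obtain
\begin{equation}\label{eq:vt}
\Ex\|\hat\gamma-\gamma_\xi\|^2\ge2\sum_i\langle\Ex\,\partial_i\gamma_\xi,g_i\rangle-\Ex\Bigl\|\sum_iL_ig_i\Bigr\|^2 .
\end{equation}
By the chain rule, $\partial_i\gamma_\xi=n^{-1/2}\sqrt{\sigma_i}\,A_\xi u_i$. Here $A_\xi$ is a uniformly bounded field of endomorphisms, independent of $i$, and $\|A_\xi-A\|_\infty\to0$ uniformly on $\Omega$. Given real numbers $x_i$, put $u=\sum\sqrt{\sigma_i}x_iu_i$. The informations of the prior and of the observations add, so by \eqref{eq:A}
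\begin{align*}
\Ex\Bigl(\sum x_iL_i\Bigr)^2&\le(1+\varepsilon)\sum x_i^2+\Ex\int_\Theta q\,\langle I(\gamma_\xi)A_\xi u,A_\xi u\rangle\,\d\theta\\
&\le(1+\varepsilon)\sum x_i^2+(1+o(1))\|u\|^2\ \le\ (1+\varepsilon)\sum(1+\sigma_i)x_i^2
\end{align*}
for large $n$, uniformly in $x$. Applying this to each component of the $g_i$ at each point, we see that $\Ex\|\sum L_ig_i\|^2\le(1+\varepsilon)\sum(1+\sigma_i)\|g_i\|^2$. Choose $g_i=n^{-1/2}\sqrt{\sigma_i}(1+\sigma_i)^{-1}Au_i$. Then \eqref{eq:vt} and (F2) give
\begin{align*}
\Ex\|\hat\gamma-\gamma_\xi\|^2&\ge\frac1n\sum_i\frac{\sigma_i}{1+\sigma_i}\Bigl((1-\varepsilon)\|Au_i\|^2-o(1)\Bigr)\\
&=h^{2\beta}\Bigl((1-\varepsilon)V\Bigl[\frac\sigma{1+\sigma}\Bigr]+o(1)\Bigr),
\end{align*}
uniformly in $\hat\gamma$. Use \eqref{eq:reduce}, and let $\varepsilon\to0$ and $\sigma\uparrow\sigma_t$. The bound tends to $V[w_t]=\pin\,G^aV^{1-a}$.
\end{proof}

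\section{The regression estimator}\label{sec:reg}

We define $\hat\gamma_n$ for large $n$. Split the sample into three parts, of sizes $n_1$, $n_2=n-2n_1$ and $n_1$, where $n_1=\lfloor n/\log n\rfloor$. The first part yields a pilot estimate, the second a list of candidates, and the third selects a candidate.

None of the constructions uses $\beta$. To analyse them, we fix $\beta$ and a sequence of smooth true maps $\gamma=\gamma_n$ that is bounded in $H^\beta$. For a random function on $\Theta$ we write $\tn{u}=(\Ex\|u\|^2)^{1/2}$.

\subsection{Linearisation of the responses}

Let $\Ex_p$ denote expectation under $f(\cdot|p)$.

\begin{lemma}\label{le:psi}
There is a bounded vector-valued statistic $\Phi(y)$ whose mean $\mu(p)=\Ex_p\Phi$ is a smooth embedding of $\Lambda$. For each $\varepsilon>0$ there are a measurable function $\psi(p,y)\in T_p\Lambda$ and a constant $C_\varepsilon\geq\sup|\psi|$ such that, for all $p,p'\in\Lambda$,
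\begin{align*}
|\Ex_p\psi(p',y)-(p-p')|&\le C_\varepsilon|p-p'|^2,\\
\Ex_p|\psi(p',y)|^2&\le\Tr I(p)^{-1}+\varepsilon+C_\varepsilon|p-p'| .
\end{align*}
\end{lemma}

\begin{proof}
By regularity, the mean of a bounded statistic $\varphi$ is smooth in $p$. Its derivative is $\Ex_p[\varphi\otimes\ell_p]$, where $\ell_p(y)\in T_p\Lambda$ is the score. Fix $p_0$ and let $\varphi=T_M(I(p_0)^{-1}\ell_{p_0})$. As $M\to\infty$, the derivative of $\Ex_p\varphi$ at $p_0$ tends to the identity, and the total variance of $\varphi$ under $p_0$ tends to $\Tr I(p_0)^{-1}$. So for large $M$, and $p$ near $p_0$, the derivative at $p$ has an inverse $J_0(p)$, and
\[
\Ex_p|J_0(p)(\varphi-\Ex_p\varphi)|^2\le\Tr I(p)^{-1}+\varepsilon .
\]
Cover $\Lambda$ by finitely many such neighbourhoods, and let $\Phi$ be the list of the corresponding $\varphi$. Averaging with a partition of unity gives $\psi(p,y)=J(p)(\Phi(y)-\mu(p))$, where $J$ is smooth and $J(p)\,\d_p\mu$ is the identity of $T_p\Lambda$. By convexity, $\Ex_p|\psi(p,y)|^2\le\Tr I(p)^{-1}+\varepsilon$. Both inequalities now follow from Taylor's formula.

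The map $\mu$ is an immersion, so it separates distinct points that are close enough. The remaining pairs form a compact set, and each is separated by the probability of some event. Adjoining finitely many indicator functions to $\Phi$ makes $\mu$ injective.
\end{proof}

Fix one such $\Phi$. Also choose functions $\psi_n$ as in the lemma, with $\varepsilon_n\to0$ so slowly that $C_{\varepsilon_n}\le\log n$ for large $n$.

\subsection{The pilot estimate}

When $2\beta\le m$ one cannot hope to estimate $\gamma$ in the uniform norm. An $L^4$ bound is enough, and we obtain it by Lepski's method with a local bandwidth \cite{LMS}.

\begin{lemma}\label{le:pilot}
There is an estimator $\bar\gamma$, based on the first subsample and independent of $\beta$, such that $\Ex\int|\bar\gamma-\gamma|^4\,\d\theta=O(h^{2\beta+c})$ for some $c=c(\beta,m)>0$.
\end{lemma}

\begin{proof}
The map $g=\mu\circ\gamma$ is bounded in $H^\beta$, by (F4). Let $K_j$ be the kernel of $\chi(2^{-j}D)$, and put
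\[
\hat g_j(x)=\frac1{n_1}\sum_lK_j(x,\theta_l)\frac{\Phi(y_l)}{q(\theta_l)},\qquad s_j=\Bigl(\frac{2^{jm}}{n_1}\Bigr)^{1/2}\log n .
\]
The mean $g_j=\chi(2^{-j}D)g$ satisfies $\|g_j-g\|\le C2^{-j\beta}$. Let $j_1$ be the last index with $s_j\le1$. Let $\hat\jmath(x)$ be the least $j\in[0,j_1]$ such that $|\hat g_j(x)-\hat g_i(x)|\le4s_i$ for $j\le i\le j_1$. Let $\bar\gamma(x)$ be a measurable minimiser of $p\mapsto|\mu(p)-\hat g_{\hat\jmath(x)}(x)|$. Since $\mu$ is an embedding,
\[
|\bar\gamma(x)-\gamma(x)|\le C\min\bigl(1,|\hat g_{\hat\jmath(x)}(x)-g(x)|\bigr).
\]

Choose $j_0$ with $2^{-j_0}$ comparable to $h^{1+\beta/(2m)}$. Then $s_{j_0}^4=O(h^{3\beta}\log^6n)$, so $j_0\le j_1$ for large $n$. Fix $x$, and let $k$ be the least index in $[j_0,j_1+1]$ such that $|g_i(x)-g(x)|\le s_i$ for $k\le i\le j_1$.

By (F1), the summands of $\hat g_j(x)$ have modulus and variance at most $C2^{jm}$. By Bernstein's inequality, $|\hat g_j(x)-g_j(x)|\le s_j$ for all $j\le j_1$, except with probability $O(e^{-c\log^2n})$. Suppose that this event occurs. If $k\le j_1$, then $\hat\jmath(x)\le k$, and so $|\hat g_{\hat\jmath(x)}(x)-g(x)|\le6s_k$. If $k=j_1+1$, then $s_k>1$. In both cases $|\bar\gamma(x)-\gamma(x)|\le Cs_k$.

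If $k>j_0$, minimality gives $s_{k-1}\le\min(1,|g_{k-1}(x)-g(x)|)$. Hence in all cases
\[
s_k^4\le s_{j_0}^4+C\sum_{i\ge j_0}|g_i(x)-g(x)|^2 .
\]
The integral of the right-hand side is $O(h^{3\beta}\log^6n+h^{2\beta+\beta^2/m})$.
\end{proof}

For $l$ in the second or third subsample, put $\zeta_l=\psi_n(\bar\gamma(\theta_l),y_l)$. Conditionally on the first subsample, define functions $\delta$ and $S$ by
\[
\Ex[\zeta_l\mid\theta_l=\theta]=(\gamma-\bar\gamma+\delta)(\theta),\qquad\Ex[\,|\zeta_l|^2\mid\theta_l=\theta]=S(\theta).
\]
Lemmas \ref{le:psi} and \ref{le:pilot} give
\begin{equation}\label{eq:delta}
\tn{\delta}=o(h^\beta),\qquad\tn{S}=O(1),\qquad\Ex\int_\Theta\frac Sq\,\d\theta\le V(\gamma)+o(1).
\end{equation}

\subsection{Truncated filters}

Given a filter $w$ and a bandwidth $\eta$, let $K$ be the kernel of $w(\eta D)$, and use the second subsample to form
\[
U_w(x)=w(\eta D)\bar\gamma(x)+\frac1{n_2}\sum_lK(x,\theta_l)\frac{\zeta_l}{q(\theta_l)} .
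\]
Write $\chi_R(r)=\chi(r/R)$. A \emph{candidate} is an estimator of the form
\begin{equation}\label{eq:cand}
\check\gamma=\Pi\Bigl(U_{\chi_R}+T_\rho\bigl(U_w-U_{\chi_R}\bigr)\Bigr).
\end{equation}
It follows the smooth estimate $U_w$ as long as this stays within $\rho$ of the rough estimate $U_{\chi_R}$. The device is akin to the limited translation rule of Efron and Morris \cite{EM}.

Fix a sequence $\mathcal W$ of filters with this property: for all $\beta,t,\varepsilon>0$, some $w\in\mathcal W$ satisfies $w\ge w_t$ and $[w^2]\le[w_t^2]+\varepsilon$. Such a sequence exists because $(1-(r/r_1)^\beta)_+$ is continuous and non-decreasing in both $r_1$ and $\beta$, so that rational parameters suffice. We use the $n^4$ candidates for which $w$ is among the first $n$ terms of $\mathcal W$ and each of $R$, $\eta^{-m}$, $\rho^{-1}$ lies in $\{1,\dots,n\}$.

\begin{proposition}\label{pr:cand}
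Let $t,\varepsilon>0$. There are candidates $\check\gamma_n$ with non-random parameters, and smooth maps $\tilde\gamma_n:\Theta\to\Lambda$, bounded in $H^\beta$ and with $\|\tilde\gamma_n-\gamma_n\|_\infty\to0$, such that for large $n$
\[
h^{-2\beta}\tn{\check\gamma_n-\gamma_n}^2\le t^2\bigl(\en_\beta(\gamma_n)-\en_\beta(\tilde\gamma_n)\bigr)+[w_t^2]\,V(\gamma_n)+\varepsilon .
\]
\end{proposition}

\begin{proof}
Take $w\in\mathcal W$ with $w\ge w_t$, an integer $R$ such that $\chi_R=1$ on the support of $w$, and a number $M>0$. Take $\eta=h$ and $\rho=M_nh^\beta$, where $M\le M_n\le2M$. These parameters are available for large $n$. The function $\nu=\chi_R-w$ lies in $C_c^\infty(0,\infty)$, and $0\le\nu\le1-w_t\le tr^\beta$. Let $b$, $\phi$ and $\tilde\gamma$ be given by Proposition \ref{pr:remove}. Note that $\|\phi\|\le\|b\|\le t\|D^\beta\gamma\|$.

\emph{The noise.} Write $U_w=w(hD)(\gamma+\delta)+h^\beta N_w$. Given the first subsample, $N_w(x)$ is a sum of independent centred terms. Since $\int K(x,\theta)^2\,\d x=\sum_jw(h\omega_j)^2e_j(\theta)^2$, (F2) and \eqref{eq:delta} give
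\begin{equation}\label{eq:var}
\tn{N_w}^2\le\frac{1}{n_2h^{2\beta}}\,\Ex\iint K(x,\theta)^2\,\frac{S(\theta)}{q(\theta)}\,\d\theta\,\d x\le[w^2]\,V(\gamma)+o(1).
\end{equation}
For $k$ independent copies of a centred vector $X$, one has $\Ex|\sum X_l|^4\le3(k\Ex|X|^2)^2+k\Ex|X|^4$. Also $|K|\le Ch^{-m}$ and $|\zeta_l|\le\log n$. So the conditional fourth moment of $N_w(x)$ is at most
\[
C\Bigl(\int|K(x,\theta)|\,S(\theta)\,\d\theta\Bigr)^2+Ch^{2\beta}\log^4n .
\]
By (F1) and Schur's test, the kernel $|K|$ defines a uniformly bounded operator on $L^2$. Hence
\begin{equation}\label{eq:fourth}
\Ex\int|N_w|^4\le C_w .
\end{equation}
The same holds with $\chi_R$ in place of $w$. Put $N=N_w-N_{\chi_R}$.

\emph{The error.} Since $T_\rho$ is $1$-Lipschitz, the argument of $\Pi$ in \eqref{eq:cand} equals $\gamma+h^\beta e+Y$, where
\[
e=N_{\chi_R}+T_{M_n}(N-b),\qquad\|Y\|\le\|\gamma-\chi_R(hD)\gamma\|+2\|\delta\| .
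\]
Thus $h^{-\beta}\tn{Y}\le R^{-\beta}\|D^\beta\gamma\|+o(1)$. Moreover $|e|\le|N_{\chi_R}|+2M$, so $\Ex\int|e|^4$ is bounded. By \eqref{eq:proj},
\begin{equation}\label{eq:err}
h^{-\beta}\tn{\check\gamma-\gamma}\le\tn{P_\gamma e}+CR^{-\beta}+o(1),
\end{equation}
where $C$ does not depend on $w$, $R$ or $M$.

Now write
\[
e=N_w-T_{M_n}b+Z,\qquad Z=T_{M_n}(N-b)+T_{M_n}b-N .
\]
One has $|Z|\le2|N|$ everywhere, and $Z=0$ wherever $|N|$ and $|b|$ are both at most $M/2$. By Chebyshev's inequality, the complementary set has measure at most $C/M^2$ for $\Pr\otimes\d\theta$. By \eqref{eq:fourth} and the Cauchy--Schwarz inequality, $\tn{Z}^2\le C_{t,w,R}/M$. Finally, $\phi=P_\gamma T_{M_n}b$ is not random and $N_w$ is centred. Therefore
\[
\tn{P_\gamma e}\le\bigl(\|\phi\|^2+\tn{N_w}^2\bigr)^{1/2}+(C_{t,w,R}/M)^{1/2}.
\]
The first term is bounded independently of $R$ and $M$. Insert this in \eqref{eq:err}, and use \eqref{eq:var} and Proposition \ref{pr:remove}. The result follows on choosing first $w$ with $[w^2]$ close to $[w_t^2]$, then $R$ large, and then $M$ large.
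\end{proof}

\subsection{Selection of a candidate}

The last step is the usual hold-out rule \cite[Chapter 7]{GKKW}, followed by a correction that takes account of the intrinsic distance. On the third subsample put $X_l=\bar\gamma(\theta_l)+\zeta_l$. Let $\gamma^*$ be a candidate that minimises $\sum_l|X_l-\check\gamma(\theta_l)|^2/q(\theta_l)$, and define
\[
\hat\gamma_n(\theta)=\begin{cases}\gamma^*(\theta)&\text{if }|\gamma^*(\theta)-\bar\gamma(\theta)|\le2/\log n,\\ \bar\gamma(\theta)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{le:select}
For any candidates $\check\gamma_n$ with non-random parameters,
\[
R_n(\hat\gamma_n,\gamma_n)^{1/2}\le(1+o(1))\,\tn{\check\gamma_n-\gamma_n}+o(h^\beta).
\]
\end{lemma}

\begin{proof}
Condition on the first two subsamples. The regression function of $X_l$ is $g=\gamma+\delta$, and $|X_l|,|g|\le C\log n$. For a candidate $\check\gamma$, the variables
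\[
\bigl(|X_l-\check\gamma(\theta_l)|^2-|X_l-g(\theta_l)|^2\bigr)/q(\theta_l)
\]
have mean $d=\|\check\gamma-g\|^2$, modulus at most $C\log^2n$, and variance at most $Cd\log^2n$. Apply Bernstein's inequality and a union bound. With probability $1-O(n^{-2})$, for all $n^4$ candidates the average of these variables differs from $d$ by at most $d/\log n+Cn^{-1}\log^5n$. Since $\gamma^*$ minimises the average,
\[
\tn{\gamma^*-g}^2\le(1+o(1))\,\tn{\check\gamma_n-g}^2+Cn^{-1}\log^5n .
\]
The last term is $o(h^{2\beta})$. By \eqref{eq:delta},
$\tn{\gamma^*-\gamma}\le(1+o(1))\tn{\check\gamma_n-\gamma}+o(h^\beta)$.

Wherever $|\bar\gamma-\gamma|\le1/\log n$, the definition gives $|\hat\gamma_n-\gamma|\le\min(|\gamma^*-\gamma|,3/\log n)$. By \eqref{eq:chord}, $\dist(\hat\gamma_n,\gamma)\le(1+o(1))|\gamma^*-\gamma|$ there. The remaining set has expected volume $O(h^{2\beta+c}\log^4n)$, by Lemma \ref{le:pilot}, and the distance is bounded.
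\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F$ be the supremum over $\Gamma$ on the right-hand side of \eqref{eq:main}. By Proposition \ref{pr:lower}, it suffices to show that
\[
L:=\limsup_{n\to\infty}\,h^{-2\beta}\sup_{\gamma\in\Gamma}R_n(\hat\gamma_n,\gamma)\le\pin F .
\]
Choose $\gamma_n\in\Gamma$, along a subsequence, such that $h^{-2\beta}R_n(\hat\gamma_n,\gamma_n)\to L$ and $V(\gamma_n)\to V>0$. Define $G\ge0$ by $G^aV^{1-a}=F$.

Let $t,\varepsilon>0$, and take $\tilde\gamma_n$ from Proposition \ref{pr:cand}. Since $\|\tilde\gamma_n-\gamma_n\|_\infty\to0$, we have $\tilde\gamma_n\in\alpha$ for large $n$, and $V(\tilde\gamma_n)\to V$. Either $\en(\tilde\gamma_n)>Q$, or $\tilde\gamma_n\in\Gamma$ and $(Q-\en(\tilde\gamma_n))^aV(\tilde\gamma_n)^{1-a}\le F$. In both cases $Q-\en(\tilde\gamma_n)\le G+o(1)$. By Definition \ref{de:energy},
\[
\en_\beta(\gamma_n)-\en_\beta(\tilde\gamma_n)=\en(\gamma_n)-\en(\tilde\gamma_n)+o(1)\le G+o(1).
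\]
Proposition \ref{pr:cand} and Lemma \ref{le:select} now give $L\le t^2G+V[w_t^2]+\varepsilon$ for all $t,\varepsilon>0$. If $G>0$, take $t$ from Lemma \ref{le:pinsker}. If $G=0$, let $t\to\infty$. In either case $L\le\pin\,G^aV^{1-a}=\pin F$.
\end{proof}

\begin{remark}
If $Q=\en(\alpha)$ and the infimum is attained, then $\Gamma$ consists of the minimisers. The theorem then says only that $r_n(\Gamma)=o(n^{a-1})$. It does not determine the rate in this boundary case.
\end{remark}

\section{Examples}\label{sec:ex}

In sections \ref{ssec:curves}--\ref{ssec:circle} we assume that $\Tr I^{-1}$ is constant and that $Q>\en(\alpha)$. For gaussian noise in $\E$ with covariance $\epsilon^2$ times the identity, $V=\epsilon^2\dim\Lambda\int q^{-1}\d\theta$.

\subsection{Closed curves}\label{ssec:curves}

Let $\Theta$ be a circle of length one and $\en=\en_1$. By the Cauchy--Schwarz inequality, $\en(\alpha)=\ell(\alpha)^2$, where $\ell(\alpha)$ is the least length of a loop in the free homotopy class $\alpha$. Thus
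\[
r_n(\Gamma)\sim\bigl(3(Q-\ell(\alpha)^2)\bigr)^{1/3}\Bigl(\frac V{2\pi n}\Bigr)^{2/3}.
\]
For a periodic motion of a rigid body, $\Lambda={\rm SO}(3)$ and the distance is the angle of rotation. There are two classes, with $\ell=0$ and $\ell=2\pi$.

\subsection{Spherical regression}

Let $\Theta$ be an oriented surface, $\Lambda=S^2$ and $\en=\en_1$, and let $\alpha$ be the class of degree $k$. Since $|\d\gamma|^2$ is at least twice the absolute value of the jacobian, $\en\ge8\pi|k|$ on $\alpha$. One approaches this bound by gluing $|k|$ concentrated conformal bubbles into a constant map. As $\pin=(6\pi)^{-1/2}$, we obtain \eqref{eq:s2}. The formula holds for maps of degree one from a torus, although none of these is harmonic \cite{EW}.

Take $\Theta=S^2$, the uniform design, and von Mises--Fisher noise of concentration $\kappa$. Then $I=\kappa\coth\kappa-1$, and
\[
r_n(\Gamma)\sim\sqrt{\frac{16\pi\,(Q-8\pi|k|)}{3n\,(\kappa\coth\kappa-1)}} .
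\]
The family ${\rm SO}(3)$ studied in \cite{BL2} lies at the threshold $k=1$, $Q=8\pi$.

\subsection{Higher dimensions}

By a theorem of White \cite{W}, $\en_1(\alpha)$ depends only on the homotopy class of the restriction of $\alpha$ to the $2$-skeleton of a triangulation of $\Theta$. It vanishes exactly when this restriction is null-homotopic. So, under a bound on the Dirichlet energy, a class has a smaller minimax constant than the trivial class if and only if it is non-trivial on the $2$-skeleton. For instance, the Hopf invariant of a map $S^3\to S^2$ has no effect on the constant.

\subsection{Circular regression}\label{ssec:circle}

Let $\Theta=\Lambda$ be the unit circle and $\en=\en_\beta$. If $\gamma=\sum c_je^{ij\theta}$ has degree $k$, then
\[
\sum|c_j|^2=1,\qquad\sum j|c_j|^2=k,\qquad\en_\beta(\gamma)=2\pi\sum|j|^{2\beta}|c_j|^2 .
\]
For $\beta\ge\frac12$, Jensen's inequality gives $\en_\beta(\alpha)=2\pi|k|^{2\beta}$, attained at $e^{ik\theta}$. For $\beta<\frac12$, a map that winds $k$ times on an arc of length $\delta$ and is constant elsewhere can be chosen with energy $O(\delta^{1-2\beta})$. Hence $\en_\beta(\alpha)=0$. The degree therefore lowers the minimax constant precisely when $\beta\ge\frac12$.

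\subsection{The intrinsic second-order energy}\label{ssec:hessian}

Let $\nabla\d\gamma$ be the covariant hessian, whose squared norm is the regulariser of \cite{SHS}. For $\lambda>0$ put
\[
\en(\gamma)=\int_\Theta\bigl(|\nabla\d\gamma|^2+\lambda|\d\gamma|^2\bigr)\,\d\theta .
\]
The hessian of $\gamma$ as a map into $\E$ is the orthogonal sum of $\nabla\d\gamma$ and the second fundamental form of $\Lambda$ evaluated on $\d\gamma$. By Bochner's formula, $\en-\en_2$ is thus the integral of a quadratic and a quartic form in $\d\gamma$, with coefficients smooth in $(\theta,\gamma)$. The Gagliardo--Nirenberg inequality $\|\d u\|_{L^4}^2\le C\|u\|_\infty\|u\|_{H^2}$, applied to $\gamma_n$, $\tilde\gamma_n$ and their difference, shows that $\en$ is an energy of order $2$.

If $m\le4$, the inequalities of Kato and Sobolev give $\|\d\gamma\|_{L^4}^2\le C\en(\gamma)$, so $\Gamma$ is bounded in $H^2$. Theorem \ref{thm:main} therefore applies in these dimensions, and every term in the value \eqref{eq:main} is intrinsic.

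\subsection{A first-order condition for the least favourable map}

Let $\en=\en_1$ and $Q>\en(\alpha)$, and allow the Fisher information to vary. Suppose that a smooth map $\gamma$ attains the supremum in \eqref{eq:main}. The first variation of $\en$ in the direction $v$ is $-2\langle\tau(\gamma),v\rangle$, where $\tau$ is the tension field. Differentiating $a\log(Q-\en)+(1-a)\log V$, one finds that
\[
\tau(\gamma)+\frac{Q-\en(\gamma)}{m\,V(\gamma)\,q}\;\bigl(\nabla\,\Tr I^{-1}\bigr)\circ\gamma=0 .
\]
The priors of section \ref{sec:bayes} centred at $\gamma$ approach the minimax constant. For homogeneous noise their centre is an energy-minimising harmonic map. In general it is a harmonic map with potential, drawn towards the part of $\Lambda$ where the observations are least informative.

\begin{thebibliography}{99}

\bibitem{BeL} E. N. Belitser and B. Y. Levit, \emph{On minimax filtering over ellipsoids}, Math. Methods Statist. \textbf{4} (1995), 259--273.

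\bibitem{BL1} L. T. Butler and B. Levit, \emph{A Bayesian approach to the estimation of maps between Riemannian manifolds}, arXiv:0705.2540.

\bibitem{BL2} L. T. Butler and B. Levit, \emph{A Bayesian approach to the estimation of maps between Riemannian manifolds, II: Examples}, arXiv:0908.2612.

\bibitem{DJ} D. L. Donoho and I. M. Johnstone, \emph{Minimax estimation via wavelet shrinkage}, Ann. Statist. \textbf{26} (1998), 879--921.

\bibitem{EW} J. Eells and J. C. Wood, \emph{Restrictions on harmonic maps of surfaces}, Topology \textbf{15} (1976), 263--266.

\bibitem{E1} S. Efromovich, \emph{On nonparametric regression for IID observations in a general setting}, Ann. Statist. \textbf{24} (1996), 1126--1144.

\bibitem{E2} S. Efromovich, \emph{On sharp adaptive estimation of multivariate curves}, Math. Methods Statist. \textbf{9} (2000), 117--139.

\bibitem{EP} S. Efromovich and M. S. Pinsker, \emph{A learning algorithm for nonparametric filtering}, Automat. Remote Control \textbf{45} (1984), 1434--1440.

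\bibitem{EM} B. Efron and C. Morris, \emph{Limiting the risk of Bayes and empirical Bayes estimators, I}, J. Amer. Statist. Assoc. \textbf{66} (1971), 807--815.

\bibitem{FMP} I. Fonseca, S. M\"uller and P. Pedregal, \emph{Analysis of concentration and oscillation effects generated by gradients}, SIAM J. Math. Anal. \textbf{29} (1998), 736--756.

\bibitem{GP} L. Galtchouk and S. Pergamenshchikov, \emph{Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression via model selection}, arXiv:0810.1173.

\bibitem{GM} D. Geller and A. Mayeli, \emph{Continuous wavelets on compact manifolds}, Math. Z. \textbf{262} (2009), 895--927.

\bibitem{GL} R. D. Gill and B. Y. Levit, \emph{Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound}, Bernoulli \textbf{1} (1995), 59--79.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}, Springer, 2002.

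\bibitem{H} L. H\"ormander, \emph{The spectral function of an elliptic operator}, Acta Math. \textbf{121} (1968), 193--218.

\bibitem{KKL} P. T. Kim, J.-Y. Koo and Z.-M. Luo, \emph{Weyl eigenvalue asymptotics and sharp adaptation on vector bundles}, J. Multivariate Anal. \textbf{100} (2009), 1962--1978.

\bibitem{LMS} O. V. Lepski, E. Mammen and V. G. Spokoiny, \emph{Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors}, Ann. Statist. \textbf{25} (1997), 929--947.

\bibitem{LSZD} L. Lin, B. St. Thomas, H. Zhu and D. B. Dunson, \emph{Extrinsic local regression on manifold-valued data}, J. Amer. Statist. Assoc. \textbf{112} (2017), 1261--1273.

\bibitem{N} M. Nussbaum, \emph{Spline smoothing in regression models and asymptotic efficiency in $L_2$}, Ann. Statist. \textbf{13} (1985), 984--997.

\bibitem{P} M. S. Pinsker, \emph{Optimal filtering of square-integrable signals in Gaussian noise}, Problems Inform. Transmission \textbf{16} (1980), 120--133.

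\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013), no. 82.

\bibitem{SU} J. Sacks and K. Uhlenbeck, \emph{The existence of minimal immersions of $2$-spheres}, Ann. of Math. \textbf{113} (1981), 1--24.

\bibitem{Sch} C. Sch\"otz, \emph{Nonparametric regression in nonstandard spaces}, Electron. J. Stat. \textbf{16} (2022), 4679--4741.

\bibitem{See} R. T. Seeley, \emph{Complex powers of an elliptic operator}, Proc. Sympos. Pure Math. \textbf{10} (1967), 288--307.

\bibitem{SHS} F. Steinke, M. Hein and B. Sch\"olkopf, \emph{Nonparametric regression between general Riemannian manifolds}, SIAM J. Imaging Sci. \textbf{3} (2010), 527--563.

\bibitem{T} M. E. Taylor, \emph{Partial Differential Equations III: Nonlinear Equations}, 2nd ed., Springer, 2011.

\bibitem{W} B. White, \emph{Infima of energy functionals in homotopy classes of mappings}, J. Differential Geom. \textbf{23} (1986), 127--142.

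\end{thebibliography}

\end{document}
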